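\documentclass[twocolumn,aps,pre,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Finite-time consensus from arbitrary opinions in a compromise process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ agents who meet in uniformly random pairs and replace their two opinions by the midpoint. For every $N\ge 2$, we find all real initial opinions from which exact consensus can be reached: their mean must be an affine combination of them with dyadic rational coefficients, two of which are equal. When $N$ is not a power of two, earlier criteria covered opinions that are rational or in general position. For $N=2^k$ and opinions in general position, we prove that the logarithm of the average consensus time lies between constant multiples of $N\log N$ and $N\log^2N$. As $k\to\infty$, the consensus time divided by this average becomes exponentially distributed, for all non-constant initial opinions. For $N\ge5$, we also determine which cluster sizes can arise from opinions in general position.
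\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Let each of $N\ge2$ agents hold a real opinion $x_j$. At every step of the compromise process, a pair $i\ne j$ is drawn uniformly, independently of the past, and updated by the rule
\begin{equation}
\label{rule}
(x_i,x_j)\to\left(\frac{x_i+x_j}{2},\frac{x_i+x_j}{2}\right).
\end{equation}
The mean $a=N^{-1}\sum_j x_j$ is conserved, and all opinions approach it. The speed of this approach has been studied extensively under the names of averaging processes and gossip algorithms \cite{Shah,AL,CDSZ,MSW}. Our subject is \emph{exact} consensus. We denote by $T=T(x)\le\infty$ the number of steps after which all opinions first equal $a$.

Opinions are in \emph{general position} if $\sum_j r_jx_j\neq0$ for every nonzero rational vector $r$ with $\sum_j r_j=0$. The main theorem of Krapivsky and Plakhov \cite{KP} states that $T$ is almost surely finite when $N=2^k$, while for other $N$ consensus is unreachable from general position. They also show that the shortest route from general position has $k2^{k-1}$ steps, compute the law of $T$ for $N=4$, and raise the problem of describing this law and its mean $A_k$ for larger $k$.

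The special role of powers of two had also been found by Shi, Li, Johansson, and Johansson \cite{Shi}, together with the minimal number of steps, and by Chatterjee, Diaconis, Sly, and Zhang \cite{CDSZ}. For $N\ne2^k$, Ref.~\cite{Shi} shows that the opinions admitting consensus form a countable union of proper subspaces, without identifying them. Rational opinions were settled by Coviello Gonzalez and Chrobak \cite{CC}, in the language of droplet mixing. For $N\ge4$, integer opinions with an integer mean can reach consensus if and only if, whenever they are all congruent modulo an odd number, the mean is congruent to them as well.

Between rational opinions and general position, a further obstruction appears. Five agents suffice to see it.
\begin{enumerate}
\item From $(0,0,0,3,7)$, consensus is reachable \cite{CC}.
\item From $(0,0,0,5,5)$, it is not \cite{CC}.
\item It is reachable from every point of the hyperplane $a=-2x_1-2x_2+2x_4+3x_5$.
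\item It is unreachable from almost every point of the hyperplane $a=-3x_1-x_2+2x_4+3x_5$.
\end{enumerate}
The last two statements are instances of our main result, which makes no assumption on the opinions. A number is \emph{dyadic} if it belongs to $\mathbb{D}=\mathbb{Z}[1/2]$.

\bigskip\noindent
{\bf Theorem 1}. Let $N\ge2$ and $x\in\mathbb{R}^N$. (i) Consensus can be reached in finitely many steps if and only if there is $c\in\mathbb{D}^N$ such that
\begin{equation}
\label{criterion}
\begin{gathered}
\sum_{j=1}^N c_j=1,\qquad \sum_{j=1}^N c_jx_j=a,\\
c_i=c_j\quad\text{for some } i\ne j.
\end{gathered}
\end{equation}
(ii) Consensus is reached with probability one if and only if $N$ is a power of two or $x$ is constant.

\bigskip
The choice $c_j=1/N$ is allowed exactly when $N=2^k$, and in general position it is the only candidate. Thus Theorem 1 contains the main theorem of \cite{KP}. For rational opinions, the first line of \eqref{criterion} restates the congruence condition of \cite{CC}. For real opinions the second line cannot be dropped. At almost every point of the hyperplane in example 4, the rational solutions of the first line are
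\[
c=t\,(-3,-1,0,2,3)+\tfrac{1-t}{5}\,(1,1,1,1,1).
\]
Dyadic solutions exist, but they have $t\ne0$, so their entries are distinct.

The next two theorems concern the waiting time. For $N=2^k$, all opinions in general position have the same consensus time, and $A_k$ denotes its mean.

\bigskip\noindent
{\bf Theorem 2}. (i) Let $N\ge16$, $K=\lceil\log_2N\rceil$, and $\eta=(2^{26}K^3/N)^{N/2}$. For every non-constant $x$ and every integer $t\ge0$,
\begin{equation}
\label{slow}
\Prob(T\le t)\le\sqrt{K/N}+t\eta .
\end{equation}
If the opinions are pairwise distinct, then $\Prob(T\le t)\le(t+1)\eta$. (ii) For $N=2^k$ and $k\to\infty$,
\begin{equation}
\label{Ak}
\frac{Nk}{2}-O(N\log k)\le\log_2A_k\le\frac{Nk^2}{4}+O(Nk).
\end{equation}

\bigskip\noindent
{\bf Theorem 3}. For each $k$, choose any non-constant opinions for $N=2^k$ agents. As $k\to\infty$,
\begin{equation}
\label{explaw}
\Prob(T>sA_k)\to e^{-s},\qquad \frac{\E\,T^n}{A_k^n}\to n!
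\end{equation}
for every $s>0$ and every integer $n\ge1$.

\bigskip
So although $k2^{k-1}$ steps can suffice, the random process typically needs at least $(N!)^{1/2-o(1)}$, and the limit law does not depend on the initial opinions. The constant in $\eta$ is not optimized, and \eqref{slow} is informative only for large $N$. The two sides of \eqref{Ak} differ by a factor of order $k$, a gap that we do not close.

Sections~\ref{sec:proof1} and \ref{sec:proof2} contain the proofs of Theorems 1 and 2, and Sec.~\ref{sec:time} derives Theorem 3. Open questions are collected in Sec.~\ref{sec:future}. In Appendix~\ref{ap:states}, the construction behind Theorem 1 is used to count the cluster states of the process.

\section{Proof of Theorem 1}
\label{sec:proof1}

Let $e_1,\ldots,e_N$ be the standard basis, $\one=\sum_je_j$, and $H=\{y\in\mathbb{R}^N:\one\cdot y=0\}$. The event \eqref{rule} is the orthogonal projection
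\[
M_{ij}=I-\tfrac12(e_i-e_j)(e_i-e_j)^{\mathsf T}.
\]
A \emph{schedule} is a finite sequence of events, which we identify with the product $W$ of their matrices. This product is doubly stochastic and has dyadic entries. It brings $x$ to consensus if and only if $W(x-a\one)=0$.

The necessity of \eqref{criterion} is immediate. Suppose $Wx=a\one$; we may assume that the schedule is nonempty. If its first event involves $i$ and $j$, then columns $i$ and $j$ of $W$ coincide, so any row of $W$ satisfies \eqref{criterion}.

For the converse we prove a stronger statement.

\medskip\noindent
{\bf Proposition}. Let $N\ge5$, and let $c\in\mathbb{D}^N$ have sum $1$ and two equal entries. Then some schedule has kernel exactly
\begin{equation}
\label{Y}
Y=\{y\in H:\ c\cdot y=0\}.
\end{equation}

\medskip
We annihilate $Y$ one dimension at a time. Two ingredients come from the treatment of integer opinions in \cite{CC}: lowering the sum of squares by averaging numbers of equal parity, and keeping repeated opinions in reserve. Here we work with a restricted class of events which are invertible, and which can therefore simplify one vector of $Y$ without making the others impossible to annihilate.

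\subsection{Relay events}

A \emph{certificate} for a subset $Z\subseteq H$ is a vector $b\in\mathbb{D}^N$ with sum $1$ that is orthogonal to $Z$. If $b_i=b_j$, then $M_{ij}b=b$, so $b$ is also a certificate for $M_{ij}Z$.

Suppose that two agents $i,i'$ have the same opinion $p$, and mark them. A \emph{relay event} averages $i$ with an unmarked agent $j$ and moves the mark to $\{i,j\}$. If $j$ had opinion $q$, the effect is
\begin{equation}
\label{relay}
(p,p\,;q)\to(m,m\,;p),\qquad m=\frac{p+q}{2},
\end{equation}
with the marked opinions written first. On vectors whose marked entries agree, a relay event has two properties.
\begin{enumerate}
\item[(R1)] It is injective, since $q=2m-p$.
\item[(R2)] If a set of such vectors has a certificate, so does its image. Indeed, we can add a dyadic multiple of $e_i-e_{i'}$ to the certificate to arrange $b_i=b_j$.
\end{enumerate}
For an integer vector, call the relay event \eqref{relay} \emph{admissible} if $q\ne p$ and $q\equiv p\pmod 2$.

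\medskip\noindent
{\bf Lemma 1}. Let $N\ge5$. Suppose that $y\in H\cap\mathbb{Z}^N$ has equal marked entries, exactly two odd unmarked entries, and a certificate. Suppose also that $y$ allows an admissible event. Then relay events can turn $y$ into a nonzero multiple of $e_r-e_s$, with $r$ and $s$ unmarked.

\medskip\noindent
\emph{Proof.} An admissible event keeps the entries integral and replaces an unmarked entry by one of the same parity. By (R2), it preserves all the hypotheses except possibly the last. It also lowers $\sum_jy_j^2$ by $(p-q)^2/2\ge2$. Perform admissible events for as long as this can be done without losing the last hypothesis. We arrive at a vector $y$ that allows an admissible event, but such that no admissible event can be followed by another.

Consider any admissible event \eqref{relay} for this $y$. Afterwards $p$ is an unmarked entry different from the marked value $m$. No admissible event remains, so $d=p-m$ is odd. For the same reason, all unmarked entries of parity opposite to $p$ equal $m$. The event does not touch these entries, and at least one exists, since there are two odd and $N-4\ge1$ even unmarked entries. Hence $m$, and with it $q=2m-p$, is the same for all admissible events. It follows that every entry of $y$ belongs to $\{m-d,\,m,\,m+d\}$.

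A certificate for $y$ now gives $m+d\gamma=0$ with $\gamma\in\mathbb{D}$. As $d$ is odd, $d$ divides $m$. On the other hand, both $m-d$ and $m+d$ occur, and the mean of $y$ is zero, so $|m|<|d|$. Therefore $m=0$. The marked value is $d$, the even entries vanish, and the two odd unmarked entries both equal $-d$ because the sum is zero. One more event leaves $d$ and $-d$ on two unmarked agents and zero elsewhere.\hfill$\square$

\subsection{Proof of the Proposition}

Call a schedule $W$ \emph{safe} if $\ker W\subseteq Y$ and $WY$ has a certificate. The empty schedule is safe. Call two agents \emph{tied} if their rows of $W$ coincide. A safe schedule remains safe under either of the following extensions.
\begin{enumerate}
\item[(a)] Append a relay event whose marked pair is tied. This is safe by (R1) and (R2), and the new marked pair is tied.
\item[(b)] Append $M_{rs}$, where $e_r-e_s\in WY$. Any certificate for $WY$ has $b_r=b_s$, so it survives. If $M_{rs}Wz=0$, then $Wz\in WY$, whence $z\in Y+\ker W=Y$.
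\end{enumerate}
Extension (a) preserves $\dim WY$, and (b) lowers it by one. It suffices to find a safe schedule with $WY=0$.

\emph{Step 1: creating two disjoint tied pairs.} We may assume $c_1=c_2$. Then $e_1-e_2\in Y$, so $M_{12}$ is safe, and $M_{12}Y=\{y\in Y:y_1=y_2\}$. If $c_r=c_s$ for some $3\le r<s$, then (b) lets us append $M_{rs}$, and Step 1 is complete.

Otherwise the numbers $c_j-c_1$, $j\ge3$, are distinct. Rescale them to integers $f_3,\ldots,f_N$ with greatest common divisor one. The space $M_{12}Y$ consists of the vectors $(p,p,q_3,\ldots,q_N)$ with
\begin{equation}
\label{param}
f\cdot q=0,\qquad p=-\frac12\sum_{j\ge3}q_j .
\end{equation}
Since $N-2\ge3$, two entries $f_i,f_l$ have the same parity. Choose an integer vector $h$ with $f\cdot h=(f_i-f_l)/2$, and put $q=e_i-e_l-2h$. Then $f\cdot q=0$, exactly two entries of $q$ are odd, and $p$ is an integer.

We can also arrange $p\ne q_j$ for every $j$. The equation $p=q_j$ reads $\sum_nq_n+2q_j=0$. Its coefficient vector has repeated entries and so is not proportional to $f$. Hence there is an integer vector orthogonal to $f$ that satisfies none of these $N-2$ equations, and we add a large multiple of it to $h$.

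Both parities occur among the $q_j$, so an admissible event exists when $\{1,2\}$ is marked. By Lemma 1, extensions of type (a) produce $e_r-e_s\in WY$ with $r,s$ unmarked. After we append $M_{rs}$, the marked pair and $\{r,s\}$ are disjoint and tied.

\emph{Step 2: lowering the dimension.} Let $W$ be safe, with disjoint tied pairs $P,P'$, and suppose $WY\ne0$. Take a nonzero rational $y\in WY$. It is not constant and $N\ge5$. So, after exchanging the names of the pairs if necessary, its value $p_0$ on $P$ differs from $y_j$ for some $j\notin P\cup P'$.

Mark $P$ and perform $n$ relay events among the three agents of $P\cup\{j\}$. Their opinions become $(p_n,p_n;p_{n-1})$, where $p_{-1}=y_j$ and $p_{n+1}=(p_n+p_{n-1})/2$. Thus
\begin{equation}
p_n=\frac{2p_0+y_j}{3}+\frac{p_0-y_j}{3}\left(-\frac12\right)^n .
\end{equation}
For large $n$, the $2$-adic valuation of $p_n$ is smaller than that of $p_{n-1}$, which in turn is smaller than the valuations of the $N-3$ untouched entries. After rescaling, we therefore have an integer vector whose only odd entries are the two copies of $p_n$.

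Move the mark to $P'$, which is still tied. Exactly two unmarked entries are odd. The marked value is even and differs from the even entry coming from $p_{n-1}$, so an admissible event exists. Lemma 1 and extension (b) lower $\dim WY$ by one and again leave two disjoint tied pairs. Repeating Step 2 proves the Proposition.\hfill$\square$

\subsection{Completion of the proof}

For $N=2^k$ we use the known doubling schedule \cite{Shi,KP}. At stage $j=1,\ldots,k$, the agents are divided into consecutive blocks of size $2^j$, and the two halves of each block are averaged along a perfect matching. After stage $j$ each block is in consensus, whatever the initial opinions. This schedule almost surely occurs in the random sequence of events. This proves (i) and (ii) for $N=2^k$.

Let $N\ne2^k$ and $y=x-a\one$. Condition \eqref{criterion} gives $c\cdot y=0$, so the Proposition proves (i) for $N\ge5$. For $N=3$ we may write $c=(t,t,1-2t)$, and then $(1-3t)y_3=0$. Since $1/3$ is not dyadic, $y_3=0$, and the event $M_{12}$ gives consensus.

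It remains to prove $\Prob(T=\infty)>0$ when $N\ne2^k$ and $y_j\ne0$ for some $j$. There is a schedule $W$ with kernel $\{z\in H:z_j=0\}$. For $N\ge5$ take $c=e_j$ in the Proposition, and for $N=3$ average the other two agents. Then $WH$ is the line spanned by $Wy\neq0$. If a further schedule $U$ annihilated $Wy$, then $UW$ would vanish on $H$, and all its entries would equal $1/N\notin\mathbb{D}$. So consensus is never reached if the process begins with $W$, which it does with positive probability.

\section{Proof of Theorem 2}
\label{sec:proof2}

\subsection{A Lyapunov function}

Let $n_u$ be the number of agents with opinion $u$; these agents form a \emph{cluster}. With $g(n)=\max(n,K)$, define
\begin{equation}
\label{F}
F(x)=\prod_u\prod_{j=1}^{n_u}\sqrt{\frac{g(j)}{K}},\qquad B=(2^{12}K)^N .
\end{equation}

\medskip\noindent
{\bf Lemma 2}. If $N\ge16$, $x$ is not constant, and $x'$ results from one random step, then
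\begin{equation}
\label{drift}
\E F(x')\le\left(1-\frac{2}{KN}\right)F(x)+B .
\end{equation}

\medskip\noindent
\emph{Proof.} Let $\langle\cdot\rangle$ denote the average conditioned on the two selected agents having different opinions. The ordered pair of opinions $u\ne v$ then has probability $n_un_v/Q$, where $Q=\sum_un_u(N-n_u)$. With $z=(u+v)/2$, the event multiplies $F$ by
\[
\rho=\sqrt{\frac{g(n_z+1)\,g(n_z+2)}{g(n_u)\,g(n_v)}} .
\]
Put $w_u=K/g(n_u)\le1$. Since $g(n_z+2)\le K+2+(n_z-K)_+$,
\begin{equation}
\label{rho}
\rho\le\sqrt{w_uw_v}+\frac2K+\frac{(n_z-K)_+}{\sqrt{n_un_v}} .
\end{equation}
We estimate the first and last terms using
\[
\omega=\langle w_u\rangle=\frac1Q\sum_u\min(n_u,K)\,(N-n_u).
\]

Call a cluster \emph{large} if it has at least $K^3$ agents, and let $\beta$ be the fraction of agents in large clusters. If either selected cluster is large, then $\sqrt{w_uw_v}\le1/K$. Otherwise we use $\sqrt{w_uw_v}\le(w_u+w_v)/2$. Given an opinion $u$ whose cluster is not large, the cluster of $v$ is large with probability $\beta N/(N-n_u)\ge\beta$. By the symmetry between $u$ and $v$,
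\begin{equation}
\label{first}
\langle\sqrt{w_uw_v}\rangle\le(1-\beta)\,\omega+\frac1K .
\end{equation}

Let $L_z$ and $R_z$ count the agents with opinions below and above $z$. The Cauchy--Schwarz inequality gives $\sum_{u\ne z}\sqrt{n_un_{2z-u}}\le2\sqrt{L_zR_z}$. Hence the average of the last term in \eqref{rho} is at most
\[
J=\frac2Q\sum_z(n_z-K)_+\sqrt{L_zR_z}.
\]
From $2\sqrt{L_zR_z}\le N-n_z$ we get $J\le1-\omega$. For a second bound, let $\sigma_r$ be the elementary symmetric polynomials in the cluster sizes. Then $\sigma_1=N$, $2\sigma_2=Q$, and $\sigma_3=\sum_zn_zL_zR_z$. Comparing coefficients of monomials gives the Newton-type inequality $3\sigma_1\sigma_3\le2\sigma_2^2$. Using Cauchy--Schwarz again,
\[
J\le\frac{1}{\sigma_2}\sum_zn_z\sqrt{L_zR_z}\le\frac{\sqrt{\sigma_1\sigma_3}}{\sigma_2}\le\sqrt{\frac23}<\frac56 .
\]
Apply the first bound on $J$ when $\omega\ge1/6$, and the second otherwise. In both cases \eqref{rho} and \eqref{first} give
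\begin{equation}
\label{rho-av}
\langle\rho\rangle\le1-\frac\beta6+\frac3K .
\end{equation}

If $\beta\ge24/K$, then $\langle\rho\rangle\le1-1/K$. Suppose $\beta<24/K$. Each factor in \eqref{F} is at most $\sqrt N\le2^{K/2}$ for a large cluster and at most $K$ otherwise, so $F\le K^N2^{K\beta N/2}\le B$. As $K\ge4$, in both cases
\[
\langle\rho\rangle F\le(1-1/K)F+B .
\]
Finally, different opinions are selected with probability at least $2/N$, and otherwise $F$ does not change. This yields \eqref{drift}.\hfill$\square$

\subsection{The lower bound on the time}

Let $x^{(t)}$ be the opinions after $t$ steps, and let $F_*$ be the value of $F$ at consensus. We have $F_*\ge\sqrt{N!/K^N}\ge[N/(4K)]^{N/2}$, so $B/F_*\le\eta$. Lemma 2 gives $\E F(x^{(t)})\le F(x)+tB$, and Markov's inequality yields
\begin{equation}
\Prob(T\le t)\le\frac{F(x)}{F_*}+t\eta .
\end{equation}
Moving an agent into a largest cluster does not decrease $F$. Among non-constant vectors, $F$ is therefore maximal for cluster sizes $(N-1,1)$, where $F/F_*=\sqrt{K/N}$. For pairwise distinct opinions, $F=1\le B$. This proves part (i).

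Opinions in general position are pairwise distinct, so $T\ge\lfloor1/(2\eta)\rfloor$ with probability at least $1/2$. This gives the lower bound in \eqref{Ak}.

The exponent $N/2$ in $\eta$ is optimal. If $N$ is even and $x_j=j$, pairing each $j$ with $N+1-j$ gives
\[
\Prob(T\le N/2)\ge(N/2)!\,\binom N2^{-N/2}\ge(eN)^{-N/2}.
\]

\subsection{The upper bound on the time}

We refine the argument of \cite{KP} by counting doubling schedules. At stage $j$, write $h=2^{j-1}$. There are $(h!)^{N/(2h)}$ choices of matchings and $(N/2)!$ orders of the events. Using $n!\ge(n/e)^n$, the probability that $N/2$ given steps carry out stage $j$ is at least
\[
\left(\frac he\cdot\frac N{2e}\cdot\frac2{N^2}\right)^{N/2}\ge2^{-(k-j+4)N/2}.
\]
Multiplying over $j$, a block of $Nk/2$ steps is a doubling schedule with probability at least $2^{-Nk(k+7)/4}$. Disjoint blocks are independent, so
\begin{equation}
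A_k\le\frac{Nk}{2}\,2^{Nk(k+7)/4}.
\end{equation}
This completes the proof of Theorem 2.

\section{Consensus time distribution}
\label{sec:time}

We now prove Theorem 3. Throughout, $N=2^k$ and $k\to\infty$. Let $T_*$ be the first time at which the product $W$ of all events so far vanishes on $H$. Always $T(x)\le T_*$. In general position equality holds, because $Wx=a\one$ forces every row of $W$ to be $\one/N$. Thus $A_k=\E T_*$.

We show that products of rank one on $H$ occur many times before $T_*$. Each such product erases the past up to a scalar, and the limit law then follows by the standard renewal argument for rare events; see, e.g., \cite{Aldous}.

\subsection{Avoiding a hyperplane}

\noindent
{\bf Lemma 3}. Let $V$ be the product of $N^3$ random events, and let $\Pi$ be an independent uniform permutation matrix. There are numbers $\varepsilon_N\to0$ such that
\[
\Prob(\phi\cdot\Pi Vy=0)\le\varepsilon_N
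\]
for all nonzero $y,\phi\in H$.

\medskip\noindent
\emph{Proof.} Start the process from $y$. Iterating \eqref{drift} on the event that consensus has not occurred, we find for large $N$
\begin{align*}
\E\big[F(Vy);\,T>N^3\big]&\le e^{-2N^2/K}N^{N/2}+\frac{KNB}{2}\\
&\le N^2B=e^{O(N\ln K)} .
\end{align*}
Fix $\delta\in(0,1)$. A cluster of at least $\delta N$ agents forces
\[
F\ge\sqrt{\lceil\delta N\rceil!/K^N}=e^{(\delta/2+o(1))N\ln N}.
\]
Also $\Prob(T\le N^3)\to0$ by \eqref{slow}. By Markov's inequality, all clusters of $Vy$ are smaller than $\delta N$ with probability tending to one, uniformly in $y$.

Fix an integer $m\ge1$ and let $N>2m^2$. Since $\phi$ is not constant, there is a set $S$ of positions on which $\phi$ has either $m$ equal entries and one different entry, or $2m$ distinct entries. The entries of $\Pi Vy$ on $S$ are distinct, except with probability at most $2m^2\delta+o(1)$. Condition on the set of these distinct entries and on all entries outside $S$. Their arrangement within $S$ is uniform.

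In the first case, $\phi\cdot\Pi Vy$ is an injective function of the entry in the exceptional position. It vanishes with probability at most $1/(m+1)$.

In the second case, split $S$ into $m$ pairs and condition further on the unordered entries of each pair. The scalar product is then a constant plus a sum of $m$ nonzero numbers with independent uniform signs. By Erd\H{o}s's form of the Littlewood--Offord inequality \cite{Erdos}, such a sum takes any given value with probability at most $2^{-m}\binom{m}{\lfloor m/2\rfloor}\le m^{-1/2}$.

The probability in the lemma is therefore at most $m^{-1/2}+2m^2\delta+o(1)$, uniformly in $y$ and $\phi$. Let $N\to\infty$, then $\delta\to0$, and then $m\to\infty$.\hfill$\square$

\subsection{The exponential law}

Cut the sequence of events into independent, identically distributed \emph{cycles}. Cycle $n$ begins with $N^3$ events, with product $V_n$. It then continues for $\tau_n$ further events, until the product $U_n$ of these further events first has rank one on $H$. This moment exists almost surely, since the rank drops by at most one per event and eventually reaches zero.

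On $H$ we can write $U_ny=(\phi_n\cdot y)\,u_n$ with nonzero $\phi_n,u_n\in H$. The matrix $U_n$ is independent of $V_n$, and its law is invariant under relabeling the agents. Lemma 3 gives, with $\varepsilon=\varepsilon_N$,
\begin{equation}
\label{survive}
\Prob(U_nV_ny=0)\le\varepsilon\qquad(0\ne y\in H).
\end{equation}

For $n\ge2$, let $E_n$ be the event $U_nV_nu_{n-1}=0$, and let $\nu$ be the first $n$ for which $E_n$ occurs. For $1\le n<\nu$, the first $n$ cycles map $H$ onto the line spanned by $u_n$. Hence $T_*$ falls in cycle $\nu$. The event $E_n$ depends only on cycles $n-1$ and $n$, and its conditional probability given the first $n-1$ cycles is at most $\varepsilon$. Its probability $\theta\le\varepsilon$ does not depend on $n$, and $\theta>0$ because $T_*$ is finite.

Write $s_n=\Prob(\nu>n)$ and $p_n=\Prob(\nu=n)$. The event $\{\nu>n-2\}$ is independent of $E_n$, so
\[
\theta s_{n-2}=p_n+\Prob(\nu=n-1,\ E_n).
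\]
The last term lies between $0$ and $\varepsilon p_{n-1}$. Moreover, $(1-\varepsilon)s_{n-2}\le s_{n-1}\le s_{n-2}$. These relations first give $p_n\le\theta s_{n-1}/(1-\varepsilon)$. Using this bound for $p_{n-1}$ as well, we obtain
\begin{equation}
\frac{1-2\varepsilon}{1-\varepsilon}\,\theta\le\frac{p_n}{s_{n-1}}\le\frac{\theta}{1-\varepsilon}\qquad(n\ge2).
\end{equation}
As $\theta\le\varepsilon\to0$, the variable $\theta\nu$ converges in distribution to an exponential variable of mean one.

We next convert cycles into steps. The rank of a product is at most the rank of each factor, so
\begin{equation}
\label{submult}
\Prob(\tau_1>s+t)\le\Prob(\tau_1>s)\,\Prob(\tau_1>t).
\end{equation}
Summing over integers $s,t\ge0$ gives $\E\tau_1^2\le2(\E\tau_1)^2$. So if $\ell=N^3+\E\tau_1$ is the mean length of a cycle, the variance of that length is at most $\ell^2$. By Chebyshev's inequality, for fixed $s>0$ the duration of the first $\lfloor s/\theta\rfloor$ cycles, divided by $\ell/\theta$, tends to $s$ in probability. Consequently $\theta T_*/\ell$ has the same limit law as $\theta\nu$.

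Inequality \eqref{submult} also holds for $T_*$, and $\Prob(T_*>\lceil\ell/\theta\rceil)\le1/2$ for large $k$. The variables $\theta T_*/\ell$ thus have uniformly exponential tails, so all their moments converge. In particular $A_k\theta/\ell\to1$, which proves \eqref{explaw} for $T_*$.

Finally, let $x$ be any non-constant vector. By \eqref{survive}, the first cycle maps $x-a\one$ to a nonzero vector with probability at least $1-\varepsilon$. That vector then spans the image of $H$, so $T(x)=T_*$. Together with $T(x)\le T_*$ and the uniform tail bound, this proves \eqref{explaw} for $T(x)$.

\section{Future directions}
\label{sec:future}

The main remaining question is the order of $\log A_k$. We expect the upper bound to be the correct one, but we have no proof.

\medskip\noindent
{\bf Conjecture}. For $N=2^k$, $\log_2A_k=\left(\frac14+o(1)\right)Nk^2$.

\medskip
Our lower bound uses only the cluster sizes. It does not measure how hard it is to prepare distinct opinions that are symmetric about their mean, from which consensus is only $N/2$ steps away.

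The schedules of Sec.~\ref{sec:proof1} are constructive, but we have not tried to make them short. For rational opinions, polynomial length in the input size is attainable \cite{CC}. It would be interesting to know whether the schedule in the Proposition can have length polynomial in $N$ and in the number of bits of $c$. One may also ask for an analog of Theorem 1 on graphs other than the complete graph, where a marked agent can no longer choose its partner freely.

\appendix
\section{States}
\label{ap:states}

Following \cite{KP}, call a partition of $N$ a \emph{state} if it can occur as the list of cluster sizes when the initial opinions are in general position. Let $s(N)$ be the number of states and $p(N)$ the number of partitions of $N$.

\medskip\noindent
{\bf Corollary}. For $N\ge5$, a partition of $N$ is a state if and only if no odd prime divides all its parts. Hence, with $\mu$ the M\"obius function,
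\begin{equation}
\label{sN}
s(N)=\sum_{d\mid N,\ d\ \mathrm{odd}}\mu(d)\,p(N/d).
\end{equation}

\medskip\noindent
\emph{Proof.} In general position, two agents agree after a schedule exactly when their rows of its matrix coincide. If the cluster sizes are $n_1,\ldots,n_r$, summing a column gives
\begin{equation}
\label{bezout}
n_1\gamma_1+\cdots+n_r\gamma_r=1,\qquad\gamma_j\in\mathbb{D}.
\end{equation}
So no odd prime divides all the $n_j$.

Conversely, suppose that the greatest common divisor of the $n_j$ is a power of two. Then \eqref{bezout} has a dyadic solution. Adding a suitable integer solution of the homogeneous equation makes the $\gamma_j$ distinct. The partition into singletons is the initial state, so assume that some $n_j\ge2$. Let $c$ list each $\gamma_j$ exactly $n_j$ times, and take the schedule $W$ given by the Proposition. The reversed schedule has matrix $W^{\mathsf T}$, whose image is $Y^\perp=\operatorname{span}(\one,c)$. Its rows $i$ and $j$ therefore coincide exactly when $c_i=c_j$, so it produces the required clusters. Formula \eqref{sN} follows by inclusion and exclusion.\hfill$\square$

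\medskip
For $N=5,6,7,8$, formula \eqref{sN} gives $6,9,14,22$. This corrects the values $5,7,8,14$ listed in the appendix of \cite{KP} and rules out the identification with OEIS sequence A324753 proposed there. The additional state for $N=5$ can be checked by hand. Bring four agents to consensus and normalize the opinions affinely to $(0,0,0,0,8)$. Then
\begin{align*}
(0,0,0,0,8)&\to(0,0,0,4,4)\to(0,0,2,2,4)\\
&\to(0,0,2,3,3)\to(0,1,1,3,3)\\
&\to(0,1,2,2,3)\to(1,1,1,2,3),
\end{align*}
which has cluster sizes $(3,1,1)$.

\end{document}
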